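\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{{\noindent\it Proof:}}{\hfill $\blacksquare$\par}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{A short proof of the collusion threshold for communication-optimal hierarchical secure aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure aggregation (HSA), a server computes the sum of the users' inputs through a layer of relays that must learn nothing about them. For homogeneous networks with a trusted server and $n$ relays per user, Xu, Han, Wan and Ge determined how many colluding relays and users can be tolerated at the optimal load of $1/n$ per link. This paper gives a short, self-contained proof of their theorem, with the same thresholds and the same key rates. The converse is one line of entropy inequalities. For achievability, the transmitted symbols form a uniformly random solution of one vector equation, which can be solved for $n$ symbols that the coalition does not see. The same approach gives short proofs of their theorems on key size. It also shows that their lower bounds on the key rates are attained, for long enough inputs, in every homogeneous network with $T_hm+T_u<N$. Here $N$ is the number of users, $m$ is the number of users per relay, and up to $T_h$ relays and $T_u$ users collude.
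\end{abstract}

\begin{IEEEkeywords}
Secure aggregation, hierarchical network, relay-user collusion, coset coding, key rate
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}

Secure aggregation allows a server in federated learning to add the users' model updates without exposing any single update \cite{Bonawitz}. Its basic tool is a family of random masks that sum to zero. When the users talk to the server directly, Zhao and Sun \cite{ZhaoSun} proved that such masking is optimal in both communication and key size.

Hierarchical secure aggregation (HSA) places relays between the users and the server. Zhang {\it et al.} found the optimal rates for tree networks with colluding users \cite{ZhangTree}, and for cyclic networks without collusion in which no user reaches every relay \cite{ZhangCyclic}. Later variants consider heterogeneous security constraints \cite{LiHet}, dropouts \cite{LiDrop} and groupwise keys \cite{LuGroup}.

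Xu, Han, Wan and Ge \cite{Xu} treated arbitrary homogeneous networks in which several relays collude with several users. Their main theorem \cite[Theorems~4--6]{Xu} gives the exact collusion threshold up to which the cut-set bound on communication can be met. To the best of our knowledge, theirs is the only earlier proof. Its scheme is derived from network function computation \cite{AFKZ} and described by transfer matrices. Security is then verified in three stages: an analysis of key-selection matrices, a proof that two row spaces meet trivially, and a dimension and entropy calculation conditioned on the colluders' keys. The converse uses a separate chain of inequalities for each of two cases.

This paper makes two contributions, both in the trusted-server model of \cite{Xu}.
\begin{enumerate}
\item We give a simpler proof of the main theorem. We describe the distribution of \emph{all} transmitted symbols at once, before any coalition is chosen, and regard a colluding user as an eavesdropper on its own links. The network then acts as a single coset code in the sense of Ozarow and Wyner \cite{OW}, and security reduces to the unique solvability of an $n\times n$ linear system. The whole proof consists of Lemma~\ref{lem:count} and Sections~\ref{sec:conv1} and~\ref{sec:scheme1}.
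\item We reprove the key-rate theorems \cite[Theorems~7--10]{Xu}. One lemma yields all the lower bounds, and one modification of the main scheme replaces the two constructions for cyclic topologies. The modified scheme has optimal key rates, at the optimal communication load, in every homogeneous network with $T_hm+T_u<N$.
\end{enumerate}
The proofs use only elementary linear algebra, counting and the basic properties of entropy. Citations are given for credit, and no cited result is assumed.

Section~\ref{sec:model} fixes the model and identifies the ideas that we borrow. Section~\ref{sec:main} states the theorems. Sections~\ref{sec:converse} and~\ref{sec:scheme} contain the converses and the schemes. Section~\ref{sec:cycle} treats a boundary case in the cyclic network, and Section~\ref{sec:conclusion} concludes.

\emph{Notation.} We write $[k]=\{1,\ldots,k\}$. A set used as a subscript denotes a tuple, as in $Z_{\cB}=(Z_i)_{i\in\cB}$. Entropies are in $q$-ary units.

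\section{System model and related results}\label{sec:model}

\subsection{System model}

A homogeneous network has $N$ users, $K$ relays and one server. User $i$ is joined to a set $\cH_i$ of $n$ relays, where $1\le n<K$, and relay $j$ is joined to a set $\cU_j$ of $m$ users. A \emph{link} is a pair $(i,j)$ with $j\in\cH_i$.

User $i$ holds an input $W_i\in\F_q^L$ and a key $Z_i$ of $L_Z$ symbols. The inputs are independent and uniform. The keys may be correlated, but $Z=Z_{[N]}$ is independent of $W=W_{[N]}$. On the link $(i,j)$, user $i$ sends a function $X_{i,j}$ of $(W_i,Z_i)$. Relay $j$ sends the server a function $Y_j$ of the messages that it receives. We abbreviate
\[
S=\sum_{i=1}^N W_i,\qquad X_i=(X_{i,j})_{j\in\cH_i},\qquad
V_{\cA}=(X_{i,j})_{j\in\cA,\,i\in\cU_j},\qquad C_{\cB}=(W_{\cB},Z_{\cB}),
\]
and $C_{-i}=C_{[N]\setminus\{i\}}$.

Fix $T_h\ge1$ and $T_u\ge0$. A \emph{coalition} is a pair $(\cA,\cB)$, where $\cA$ is a set of at most $T_h$ relays and $\cB$ is a set of at most $T_u$ users. A scheme is \emph{$(0,T_h,T_u)$-secure}, or simply \emph{secure}, if it meets the following requirements. The $0$ records that the server does not collude.
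\begin{itemize}
\item \emph{Decodability.} The sum $S$ is a function of $Y_{[K]}$.
\item \emph{Security.} Every coalition satisfies
\begin{equation}\label{eq:security}
I(W;V_{\cA}\mid C_{\cB})=0.
\end{equation}
\end{itemize}
The communication loads and key rates are
\[
R_X=\max_{(i,j)}\frac{H(X_{i,j})}{L},\qquad R_Y=\max_j\frac{H(Y_j)}{L},\qquad
R_Z=\frac{L_Z}{L},\qquad R_{Z_\Sigma}=\frac{H(Z)}{L}.
\]
As in \cite{Xu}, the field $\F_q$ is arbitrary and a scheme may choose the input length $L$.

\subsection{Related results}

The scheme of Section~\ref{sec:scheme1} is that of \cite[Section~V-A]{Xu} after a change of basis in each key, which turns the keys into the usual zero-sum masks \cite{Bonawitz,ZhaoSun}. The count of relays behind Lemma~\ref{lem:count} also comes from \cite{Xu}, where it is used in the converse and in Lemma~4. The simplification lies in the analysis. Our security argument is the coset-coding argument of \cite{OW}, which El Rouayheb and Soljanin \cite{RS} applied to wiretapped multicast networks. Here the coset is sampled jointly by the users, none of whom knows the syndrome $S$.

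The cut-set inequality \eqref{eq:cut} is standard; see \cite[Lemma~1]{ZhaoSun} and \cite{ZhangCyclic}. Lemma~\ref{lem:key} follows the pattern of \cite[Lemma~3]{ZhaoSun} and \cite[Lemma~3]{Xu}, and Section~\ref{sec:cycle} uses decodability as \cite[Section~VI]{Xu} does. Unlike \cite{Xu}, we do not split inputs and keys into per-link parts or average over sets of relays.

Section~\ref{sec:scheme2} combines three known devices: zero-sum keys of limited independence \cite{ZhangTree}, spare columns of an MDS matrix as in secret sharing \cite{MS}, and a generic choice over a large field \cite{CaiYeung,ZhaoSun}. It confines all masks to one subspace. For $n=2$, this is implicit in the matrices of \cite[Section~V-C]{Xu}.

\section{Main results}\label{sec:main}

For $1\le T_h\le K-n$, let
\[
\nu(T_h)=\min_{\cJ\subseteq[K]:\ |\cJ|=K-T_h-n+1}\ \Big|\bigcup_{j\in\cJ}\cU_j\Big|.
\]
This number is denoted by $n(\mathcal{N}_{N,K,n},T_h)$ in \cite{Xu}. The main theorem is the following.

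\begin{thm}[Theorems~4--6 of \cite{Xu}]\label{thm:main}
In a homogeneous network, every decodable scheme has $R_X\ge1/n$ and $R_Y\ge1/n$. A $(0,T_h,T_u)$-secure scheme with $(R_X,R_Y)=(1/n,1/n)$ exists if and only if
\begin{equation}\label{eq:threshold}
T_h\le K-n\quad\text{and}\quad T_u<\nu(T_h).
\end{equation}
In that case there is one with $(R_Z,R_{Z_\Sigma})=(1,N-1)$, for every $L=n\ell$ with $q^\ell\ge K$.
\end{thm}

The next two theorems concern the key size at the optimal communication load. Put
\[
t=\min\{T_h,n\},\qquad r=tT_u+T_hm.
\]

\begin{thm}\label{thm:keys}
In a homogeneous network, every $(0,T_h,T_u)$-secure scheme with $R_X=1/n$ has $R_Z\ge t/n$. If $T_hm+T_u<N$, every such scheme also has $R_{Z_\Sigma}\ge r/n$. Under the same condition, for every $L=n\ell$ with $q^\ell>2^{N+K}$, there is a secure scheme with
\[
(R_X,R_Y,R_Z,R_{Z_\Sigma})=\Big(\frac1n,\frac1n,\frac tn,\frac rn\Big).
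\]
\end{thm}

\begin{thm}[Theorem~9 of \cite{Xu}]\label{thm:cycle}
Consider the cyclic network with $N=K\ge3$, $n=m=2$ and $\cU_j=\{j,j+1\}$ modulo $N$. Every $(0,1,N-2)$-secure scheme with $R_X=1/2$ has $R_Z\ge1$ and $R_{Z_\Sigma}\ge N-1$.
\end{thm}

\emph{Analysis of Results:} Since $r=\min\{T_h(T_u+m),\,T_un+T_hm\}$, the lower bounds in Theorem~\ref{thm:keys} are those of \cite[Theorem~7]{Xu}. Matching schemes are given in \cite{Xu} for $T_h=1$ in two cases: multiple cyclic networks with $T_u+m\le\min\{N-1,K-n\}$ (Theorem~8 there), and the cyclic network with $n=m=2$ and $T_u=N-3$ (Theorem~10 there). Both cases satisfy $m+T_u<N$, so Theorem~\ref{thm:keys} contains them. It needs no cyclic structure and allows $T_h>1$.

\section{Converse proof}\label{sec:converse}

Given a coalition $(\cA,\cB)$, call a relay \emph{free} if it lies outside $\cA$ and has a user outside $\cB$. We first express the threshold in terms of free relays.

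\begin{lem}\label{lem:count}
If \eqref{eq:threshold} holds, every coalition leaves at least $n$ relays free. Otherwise, some coalition with $\cB\ne[N]$ leaves at most $n-1$ relays free.
\end{lem}
\begin{pf}
Under \eqref{eq:threshold} we have $|\cB|<\nu(T_h)$, so at most $K-T_h-n$ relays have all their users in $\cB$. Removing these and the relays of $\cA$ leaves at least $n$.

If $T_h>K-n$, take $|\cA|=K-n+1$ and $\cB=\emptyset$. If $T_h\le K-n$ and $T_u\ge\nu(T_h)$, let $\cJ$ attain the minimum defining $\nu(T_h)$. Take $\cB=\bigcup_{j\in\cJ}\cU_j$, and let $\cA$ consist of $T_h$ relays outside $\cJ$. Only the $n-1$ relays outside $\cA\cup\cJ$ can be free. Since $|\cJ|\le K-n$, some set of $|\cJ|$ relays avoids $\cH_1$ and so does not serve user $1$. Minimality therefore gives $|\cB|\le N-1$.
\end{pf}

\subsection{Converse part of Theorem~\ref{thm:main}}\label{sec:conv1}

If $\cB\ne[N]$, then $H(S\mid C_{\cB})=L$, because a summand $W_i$ with $i\notin\cB$ is uniform and independent of the other inputs and the keys.

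\emph{Proof of $R_X,R_Y\ge1/n$:} Together with $C_{-i}$, each of $X_i$ and $Y_{\cH_i}$ determines $Y_{[K]}$, and hence $S$. Therefore
\begin{equation}\label{eq:cut}
H(X_i\mid C_{-i})\ge L,\qquad H(Y_{\cH_i}\mid C_{-i})\ge L.
\end{equation}
Each of these two tuples consists of $n$ messages, which gives both bounds.

\emph{Necessity of \eqref{eq:threshold}:} Suppose that \eqref{eq:threshold} fails. Take the coalition of Lemma~\ref{lem:count}, and let $\cF$ be its set of free relays. Every $Y_j$ with $j\notin\cF$ is a function of $(C_{\cB},V_{\cA})$. Security and decodability thus give
\[
L=H(S\mid C_{\cB})\overset{\eqref{eq:security}}{=}H(S\mid C_{\cB},V_{\cA})\le H(Y_{\cF})\le(n-1)R_YL,
\]
which rules out $R_Y=1/n$.\hfill$\blacksquare$

\subsection{Converse part of Theorem~\ref{thm:keys}}\label{sec:conv2}

The next lemma says that each observed link costs $L/n$ symbols of key.

\begin{lem}\label{lem:key}
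Consider a secure scheme with $R_X=1/n$ and a coalition $(\cA,\cB)$. Let $\cE$ be a set of links from users outside $\cB$ to relays in $\cA$. If $\cP\subseteq[N]$ and $X_{\cE}$ is a function of $(W,Z_{\cB},Z_{\cP})$, then $H(Z_{\cP}\mid Z_{\cB})\ge|\cE|L/n$.
\end{lem}
\begin{pf}
Let $\cE_i$ be the set of links of $\cE$ that leave user $i$. The other $n-|\cE_i|$ messages of this user have entropy at most $L/n$ each, so \eqref{eq:cut} gives $H(X_{\cE_i}\mid C_{-i})\ge|\cE_i|L/n$. For $i\notin\cB$, the tuple $C_{-i}$ determines $C_{\cB}$ and the messages of all other users. The chain rule, security and the hypothesis on $\cP$ now give
\[
\frac{|\cE|L}{n}\le\sum_{i\notin\cB}H(X_{\cE_i}\mid C_{-i})\le H(X_{\cE}\mid C_{\cB})\overset{\eqref{eq:security}}{=}H(X_{\cE}\mid W,Z_{\cB})\le H(Z_{\cP}\mid Z_{\cB}).
\]
\end{pf}

\emph{Proof of $R_Z\ge t/n$:} Let $|\cB|\le T_u$ and $i\notin\cB$. Apply Lemma~\ref{lem:key} with $\cP=\{i\}$, with $\cE$ any $t$ links of user $i$, and with $\cA$ the relays on these links. This yields
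\begin{equation}\label{eq:onekey}
H(Z_i\mid Z_{\cB})\ge tL/n,
\end{equation}
so $L_Z\ge H(Z_i)\ge tL/n$.

\emph{Proof of $R_{Z_\Sigma}\ge r/n$:} Suppose that $T_hm+T_u<N$. Then $T_h<K$, because $N\le Km$. Choose a set $\cA$ of $T_h$ relays. They serve at most $T_hm$ users, so there is a set $\cB$ of $T_u$ users whom they do not serve. By \eqref{eq:onekey} and the chain rule, $H(Z_{\cB})\ge tT_uL/n$. Lemma~\ref{lem:key}, with $\cP=[N]$ and all $T_hm$ links into $\cA$, gives $H(Z\mid Z_{\cB})\ge T_hmL/n$. Adding the two bounds gives $H(Z)\ge rL/n$.\hfill$\blacksquare$

\section{Achievable schemes}\label{sec:scheme}

Let $L=n\ell$, and let $\F$ be the field with $Q=q^\ell$ elements. Identify $\F_q^L$ with $\F^n$ as a vector space over $\F_q$. One symbol of $\F$ then has rate $1/n$.

\subsection{Scheme for Theorem~\ref{thm:main}}\label{sec:scheme1}

Assume \eqref{eq:threshold} and $Q\ge K$. Fix vectors $\bd_1,\ldots,\bd_K\in\F^n$, any $n$ of which form a basis. For instance, take $\bd_j=(1,\alpha_j,\ldots,\alpha_j^{n-1})^T$ with distinct $\alpha_j\in\F$.
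\begin{itemize}
\item \textbf{Step 1.} The keys $Z_1,\ldots,Z_N\in\F^n$ are drawn uniformly subject to $\sum_iZ_i=0$.
\item \textbf{Step 2.} User $i$ expands its masked input in the basis given by its relays,
\begin{equation}\label{eq:encode}
W_i+Z_i=\sum_{j\in\cH_i}X_{i,j}\bd_j,
\end{equation}
and sends the coefficient $X_{i,j}\in\F$ to relay $j$. Relay $j$ forwards $Y_j=\sum_{i\in\cU_j}X_{i,j}$.
\end{itemize}
Each message is one symbol of $\F$, so the loads meet the lower bound $1/n$. Step~1 gives $(R_Z,R_{Z_\Sigma})=(1,N-1)$.

\emph{\textbf{Decodability}}: Summing \eqref{eq:encode} over $i$ gives $\sum_jY_j\bd_j=S$.

\emph{\textbf{Security}}: Condition on any value of $W$. The tuple $(W_i+Z_i)_{i\in[N]}$ is then uniform among the tuples with sum $S$. Expansion in a basis is a bijection, so the $Nn$ symbols $X_{i,j}$ form a uniformly random solution of
\begin{equation}\label{eq:coset}
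\sum_{(i,j)}x_{i,j}\bd_j=S.
\end{equation}
Given a coalition, let $\cE$ be the set of links $(i,j)$ with $i\in\cB$ or $j\in\cA$. By Lemma~\ref{lem:count}, there are $n$ links outside $\cE$ that enter distinct relays. Their vectors $\bd_j$ form a basis, so every assignment of values to the other $Nn-n$ links extends to exactly one solution of \eqref{eq:coset}. Hence $X_{\cE}$ is uniform for every value of $W$, and is thus independent of $W$. By \eqref{eq:encode}, the pair $(V_{\cA},Z_{\cB})$ is a function of $(X_{\cE},W_{\cB})$. Therefore
\[
I(W;V_{\cA}\mid W_{\cB},Z_{\cB})\le I(W;V_{\cA},Z_{\cB}\mid W_{\cB})\le I(W;X_{\cE}\mid W_{\cB})=0.
\]
This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{example}
Let $N=K=3$ and $T_h=T_u=1$, with $\cH_1=\{1,2\}$, $\cH_2=\{2,3\}$ and $\cH_3=\{1,3\}$. Take $\bd_1=(1,0)^T$, $\bd_2=(0,1)^T$ and $\bd_3=(1,1)^T$. User $1$ and relay $3$ together see every link except $(3,1)$ and $(2,2)$. Equation \eqref{eq:coset} reads
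\[
x_{3,1}=S^{(1)}-x_{1,1}-x_{2,3}-x_{3,3},\qquad x_{2,2}=S^{(2)}-x_{1,2}-x_{2,3}-x_{3,3}.
\]
It fixes the two hidden symbols and places no constraint on the four observed ones.
\end{example}

\subsection{Scheme for Theorem~\ref{thm:keys}}\label{sec:scheme2}

Assume $T_hm+T_u<N$ and $Q>2^{N+K}$. Since $Q\ge K+t$, we may choose $K+t$ vectors $\bd_j$, any $n$ of which form a basis. Let $\mathbf{G}=(\bd_{K+1},\ldots,\bd_{K+t})\in\F^{n\times t}$. The key tuple will lie in
\[
\cZ=\Big\{(\mathbf{z}_1,\ldots,\mathbf{z}_N)\in(\F^t)^N:\ \sum_i\mathbf{z}_i=0\Big\}.
\]
We run Step~2 with the mask $\mathbf{G}Z_i$ in place of $Z_i$. Thus $X_{i,j}$ is a function of $W_i$ plus a \emph{pad} $P_{i,j}$, the coefficient of $\bd_j$ in the expansion of $\mathbf{G}Z_i$.

\emph{\textbf{Decodability}}: The masks still sum to zero, so $\sum_jY_j\bd_j=S$.

\emph{\textbf{Key generation}}: Any $t$ pads of user $i$ are linearly independent forms in its key. Indeed, suppose that they all vanish at $\mathbf{z}\in\F^t$. Then $\mathbf{G}\mathbf{z}$ is a combination of the remaining $n-t$ vectors $\bd_j$ with $j\in\cH_i$. These vectors and the columns of $\mathbf{G}$ form a basis, so $\mathbf{z}=0$.

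For each coalition, list the coordinates of $Z_{\cB}$ and the pads on the links $(i,j)$ with $i\notin\cB$ and $j\in\cA$. The list has at most $r$ entries. The entries belonging to any one user are linearly independent, because $|\cA\cap\cH_i|\le t$. The list involves at most $T_u+T_hm<N$ users, and in $\cZ$ the keys of any $N-1$ users are unconstrained. Hence each list is a linearly independent family of forms on $\cZ$.

Let $\cZ'$ be the span of $r$ independent uniform vectors of $\cZ$. A nonzero form on $\cZ$ vanishes on $\cZ'$ with probability $Q^{-r}$. Up to scaling, each list has fewer than $Q^r/(Q-1)$ nontrivial linear combinations, and there are at most $2^{N+K}\le Q-1$ lists. By the union bound, there is a choice of $\cZ'$ on which every list remains linearly independent. Fix this subspace as a public part of the scheme, and draw $Z$ uniformly from it.

\emph{\textbf{Security}}: The entries of each list are now independent uniform symbols, and they are independent of $W$. Given any value of $(W,Z_{\cB})$, the messages $X_{i,j}$ with $i\notin\cB$ and $j\in\cA$ are therefore jointly uniform. The other messages in $V_{\cA}$ are functions of $C_{\cB}$. So the law of $V_{\cA}$ given $(W,Z_{\cB})$ depends only on $C_{\cB}$, which is \eqref{eq:security}.

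Each message is one symbol of $\F$, each key has $t$ symbols, and $\dim\cZ'\le r$. The four rates are thus at most those in Theorem~\ref{thm:keys}, and Section~\ref{sec:converse} forces equality.\hfill$\blacksquare$

\begin{rmk}
For $T_h=1$ the keys can be given explicitly, and $Q\ge\max\{N,K+1\}$ suffices. Take distinct $\beta_1,\ldots,\beta_N\in\F$ and a uniform polynomial $f$ of degree less than $r=T_u+m\le N-1$. Set
\[
Z_i=f(\beta_i)\Big/\prod_{k\ne i}(\beta_i-\beta_k).
\]
By Lagrange interpolation, any $r$ keys are independent and uniform, and $\sum_iZ_i$ is the coefficient of $x^{N-1}$ in $f$, which is zero. Each list consists of nonzero multiples of at most $r$ distinct keys, so the security argument applies unchanged.
\end{rmk}

\section{Further analysis of key rates in the cyclic network}\label{sec:cycle}

In Theorem~\ref{thm:cycle} we have $T_hm+T_u=N$, just outside the range of the preceding scheme. Lemma~\ref{lem:key} still applies, and now a single key must protect two links.

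\emph{Proof of Theorem~\ref{thm:cycle}:} For any user $k$, the pair $(X_k,C_{-k})$ determines $S$, and hence $W_k$. Since $H(X_k)\le L$,
\[
H(X_k\mid W_k,C_{-k})=H(X_k\mid C_{-k})-H(W_k\mid C_{-k})\le L-L=0.
\]
Thus $X_k$ is a function of $W$ and the keys of the other users.

For $i\in[N-1]$, take $\cA=\{i\}$ and $\cB=[N]\setminus\{i,i+1\}$. By the case $k=i+1$ above, both messages entering relay $i$ are functions of $(W,Z_{\cB},Z_i)$. Lemma~\ref{lem:key} with $\cP=\{i\}$ gives $H(Z_i\mid Z_{\cB})\ge L$, so $R_Z\ge1$. Since $[i-1]\subseteq\cB$, we also obtain
\[
H(Z)\ge\sum_{i=1}^{N-1}H(Z_i\mid Z_{[i-1]})\ge(N-1)L,
\]
that is, $R_{Z_\Sigma}\ge N-1$.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

In a homogeneous network with a trusted server, the load $1/n$ is securely achievable exactly when every coalition leaves at least $n$ relays free. Fewer free relays cannot carry the sum. With $n$ of them, equation \eqref{eq:coset} can be solved for hidden symbols, so the observed symbols are uniform. This proves the threshold theorem of Xu, Han, Wan and Ge. A variant of the scheme attains their lower bounds on the key rates whenever $T_hm+T_u<N$ and the inputs are long enough. We do not determine the optimal key rates of general networks with $T_hm+T_u\ge N$.

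\begin{thebibliography}{99}

\bibitem{AFKZ}
R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1015--1030, 2011.

\bibitem{Bonawitz}
K.~Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017, pp.~1175--1191.

\bibitem{CaiYeung}
N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~424--435, 2011.

\bibitem{RS}
S.~El Rouayheb and E.~Soljanin, ``On wiretap networks II,'' arXiv:0807.0821, 2008.

\bibitem{LiHet}
Z.~Li, X.~Zhang, J.~Lv, J.~Fan, H.~Chen, and G.~Caire, ``Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion,'' arXiv:2507.14768, 2025.

\bibitem{LiDrop}
Z.~Li, Y.~Zhao, X.~Zhang, and G.~Caire, ``On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience,'' arXiv:2603.19705, 2026.

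\bibitem{LuGroup}
M.~Lu, Z.~Li, H.~Chen, and M.~Xie, ``On the capacity of hierarchical secure aggregation with groupwise keys,'' arXiv:2604.26344, 2026.

\bibitem{MS}
R.~J. McEliece and D.~V. Sarwate, ``On sharing secrets and Reed--Solomon codes,'' \emph{Commun. ACM}, vol.~24, no.~9, pp.~583--584, 1981.

\bibitem{OW}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp.~2135--2157, 1984.

\bibitem{Xu}
M.~Xu, X.~Han, K.~Wan, and G.~Ge, ``On hierarchical secure aggregation against relay and user collusion,'' arXiv:2511.20117, 2025.

\bibitem{ZhangCyclic}
X.~Zhang, Z.~Li, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of hierarchical secure aggregation with cyclic user association,'' arXiv:2503.04564, 2025.

\bibitem{ZhangTree}
X.~Zhang, K.~Wan, H.~Sun, S.~Wang, M.~Ji, and G.~Caire, ``Optimal communication and key rate region for hierarchical secure aggregation with user collusion,'' arXiv:2410.14035, 2024.

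\bibitem{ZhaoSun}
Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, pp.~1376--1387, 2024. Lemma numbers refer to arXiv:2205.08458.

\end{thebibliography}

\end{document}
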